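\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spans}{span}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\qn}{q_{\mathrm{null}}}
\newcommand{\qb}{q_{\mathrm{basis}}}

\title{On the matrix-vector complexity of large-scale nullity computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

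\begin{document}
\maketitle

\begin{abstract}
Iterative null space solvers obtain the nullity of a large matrix $A$ as a by-product of a basis for its null space. We bound the number of products with $A$ and $A^T$ that the nullity itself requires, over all adaptive randomized algorithms in exact arithmetic. Let $A$ have $N$ columns, any number of rows, nullity at most $n\le N/8$, and nonzero singular values in a known interval $[1/\kappa,1]$ with $\kappa\ge2$. We prove a worst-case lower bound of order $\min\{N,\,n\kappa\log(2+N/(n\kappa))\}$, which is tight up to an absolute constant when $N\le n\kappa$ or $N\ge n\kappa^2$. When $n\to\infty$ and $\log\kappa=o(\log(N/n))$, we also find the leading constant: in the limit of small failure probability, the complexity is asymptotic to $n\log(N/n)/(2\log R)$ with $R=(\kappa+1)/(\kappa-1)$. This cost is attained by an algorithm that counts eigenvalues of a small Gram matrix and computes no null vector. In the same regime, a basis whose error tends to zero slowly costs asymptotically twice as much.
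\end{abstract}

\noindent\textbf{Key words.} nullity, rank, null space, matrix-vector complexity, lower bound, LSQR algorithm

\smallskip
\noindent\textbf{MSC codes.} 65F10, 15A03, 68Q17, 60B20

\section{Introduction}\label{sec:1}

In many null space problems the quantity of interest is an integer. The nullity of a graph Laplacian is the number of connected components, the nullities of boundary matrices give Betti numbers, and the nullity of a stiffness matrix counts the free motions of a structure. In such problems the exact value is needed.

For a sparse $A\in\RR^{M\times N}$ that can be factorized, Foster and Davis \cite{fd} obtain the nullity from a rank-revealing QR factorization. Otherwise one has to work with products with $A$ and $A^T$. Kressner and Shao \cite{ks} apply a small-block Lanczos method to a random perturbation of $A^TA$. Huang \cite{huang} projects a random vector onto the null space $\NN(A)$ by means of LSQR \cite{ps}, a procedure called LSQRNV. Her algorithm LSQRNS repeats this with deflation until no further null vector appears, and she also uses it as a test for rank deficiency. Both iterative methods find the nullity by constructing a basis. With nullity $n$ and condition number $\kappa$, their convergence bounds lead to $n\kappa$ products times a logarithm. Stochastic eigenvalue counts \cite{brs,dps,uss} avoid the basis by estimating the trace of a polynomial filter, but their variance grows with $n$. It is natural to ask how many products the exact nullity really needs, and whether it is cheaper than a basis.

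To our knowledge, the available lower bounds do not settle this. Sun et al.\ \cite{swyz} study rank testing with no restriction on the conditioning, and Swartworth and Woodruff \cite{sw} treat the rank of a projector, for which $\kappa=1$. Chewi et al.\ \cite{chewi} and Derezi\'nski, Epperly and Meyer \cite{dem} derive lower bounds for spectral sums and linear systems from polynomial inapproximability. These match the length of one Krylov sequence and carry no factor $n$; see \cite{angle} for further work on linear systems. Simchowitz, El Alaoui and Recht \cite{sar} show that an $n$-dimensional dominant eigenspace needs on the order of $n\log N/\sqrt{\mathrm{gap}}$ products once $N$ exceeds a polynomial in $n$ and $1/\mathrm{gap}$. Zhang et al.\ \cite{zhang}, building on Braverman et al.\ \cite{bhsw}, show that the kernel of a singular Wishart matrix, where $\kappa$ is of order $N/n$, needs on the order of $N$ products. These last two results concern finding a subspace of known dimension, and they give no bound for determining that dimension.

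We study matrices of nullity at most $n\le N/8$ whose nonzero singular values lie in a known interval $[1/\kappa,1]$, $\kappa\ge2$. Arithmetic is exact and the number of rows is unrestricted. Our main result, Theorem~\ref{thm:main}, shows that every adaptive randomized algorithm for the nullity needs a constant times
\[
\min\Big\{N,\ n\kappa\log\Big(2+\frac{N}{n\kappa}\Big)\Big\}
\]
products in the worst case, even if the answer is known to be $n-1$ or $n$. This is tight when $N\le n\kappa$ or $N\ge n\kappa^2$. If $\log\kappa=o(\log(N/n))$, then in the limit of small failure probability the complexity lies asymptotically between
\[
\frac n2\cdot\frac{\log(N/n)}{\log R}
\qquad\mbox{and}\qquad
\frac{n+1}2\cdot\frac{\log(N/n)}{\log R},
\qquad R=\frac{\kappa+1}{\kappa-1}.
\]
The upper bound comes from a simple algorithm that never forms a null vector. For comparison, we show that in the same regime a basis of accuracy $\varepsilon\to0$ costs $(1+o(1))\,n\log(N/(n\varepsilon^2))/\log R$ products, provided that this number is $o(N)$. Thus for large $n$ the nullity costs half as much as a basis of modest accuracy, and no algorithm saves more.

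The lower bound must cover algorithms that have enough products to compute a fixed fraction of the null vectors. Our proof has three steps. First, for a rectangular Gaussian matrix with a hidden null space, we compute the exact law of the null space given the answers to adaptive queries. Second, an integration by parts shows that a determinant measuring the progress towards the null space grows by a factor of about $R$ per product. A regularized determinant is used for a similar purpose in \cite{sar}, with a different ensemble and without the sharp rate. Third, we prove an inequality between the likelihoods of the nullities $n-1$, $n$ and $n+1$, which converts slow progress into an inability to count.

Section~\ref{sec:2} presents the algorithm. Section~\ref{sec:3} analyzes arbitrary algorithms on the Gaussian model, and section~\ref{sec:4} proves the lower bound. Section~\ref{sec:5} determines the cost of a basis, and section~\ref{sec:6} lists what remains open.

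\section{The Gram counting algorithm}\label{sec:2}

Throughout, $\kappa\ge2$, $N\ge32$, $1\le n\le N/8$ and $R=(\kappa+1)/(\kappa-1)$. Then $2/\kappa\le\log R\le3/\kappa$ and $4/\kappa\le R^2-1\le16/\kappa$. The letters $c,C$ denote positive absolute constants, and $\Pi_{\VV}$ is the orthogonal projector onto a subspace $\VV$. A Gaussian matrix has independent standard normal entries.

Let $\mathcal A_j$ be the class of real matrices with $N$ columns, any number of rows, nullity $j$, and all nonzero singular values in $[1/\kappa,1]$. An algorithm knows $\kappa$ and the size of $A$, and it accesses $A$ only through products $Av$ and $A^Tu$. Each query may depend measurably on the earlier answers and on a random seed, and all other work is free. We denote by $\qn(\delta)$ the least $q$ such that some algorithm with at most $q$ products returns the nullity of every $A\in\mathcal A_0\cup\dots\cup\mathcal A_n$ with probability at least $1-\delta$.

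We use four standard facts.
\begin{itemize}
\item[(F1)] The scaled Chebyshev polynomial $\psi_d$ of degree $d$ satisfies $\psi_d(0)=1$ and $|\psi_d|\le2R^{-d}$ on $[\kappa^{-2},1]$ \cite{greenbaum}. The $k$th LSQRNV iterate $x_k$ minimizes $\|\psi(A^TA)y\|$ over polynomials of degree at most $k$ with $\psi(0)=1$ \cite{huang}. It costs $2k$ products, and $\|x_k-\Pi_{\NN(A)}y\|\le2R^{-k}\|y\|$.
\item[(F2)] If $G$ is an $a\times b$ Gaussian matrix with $a\ge b$, then each of the events $\sigma_{\max}(G)>\sqrt a+\sqrt b+w$ and $\sigma_{\min}(G)<\sqrt a-\sqrt b-w$ has probability at most $e^{-w^2/2}$ \cite{ds}.
\item[(F3)] For the same $G$ and $0<x\le1$, the event $\sigma_{\min}(G)\le x(a-b+1)/(e\sqrt a)$ has probability at most $x^{a-b+1}$; see \cite[Proposition~A.3]{hmt}. For $b=1$ this follows from the chi-square lower tail bound.
\item[(F4)] If $G$ is an $a\times b$ Gaussian matrix and $\Psi$ is diagonal, then $\EE\|G^T\Psi G-(\tr\Psi)I\|\le C\|\Psi\|(\sqrt{ab}+b)$. This is Bernstein's inequality combined with a $1/4$-net of the unit sphere of $\RR^b$ \cite[Chapters~2 and~4]{versh}.
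\end{itemize}

For a Gaussian block $Z_0$, the matrix $H=Z_0^T\psi_d(A^TA)Z_0$ contains a term whose rank is the nullity. The eigenvalues of filtered blocks are also used for counting in \cite{tp}. The nonzero singular values contribute a second term to $H$, of size up to $2NR^{-d}$. We do not need this term to be small. It is nearly a multiple of the identity, which merely shifts the spectrum of $H$, so only its fluctuation has to be suppressed. This takes half the degree. Algorithm~\ref{alg1} reads the unknown shift from the smallest eigenvalue of $H$. In it, $C_1$ is a sufficiently large absolute constant.

\begin{algorithm}[htbp]
\caption{Gram counting for the nullity of $A$.}\label{alg1}
\begin{algorithmic}[1]
\STATE Given $\delta\in(0,1)$ and an upper bound $\bar n\in[1,N/2]$ for the nullity, set
\[
t=\log\frac{eN}{\bar n},\quad m=\bar n+\Big\lceil\frac{\bar n}t\Big\rceil,\quad
\beta=\frac{\delta^2m}{240t^2},\quad
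d=\bigg\lceil\frac{\log\big(C_1t^2\delta^{-3}\sqrt{N/m}\,\big)}{\log R}\bigg\rceil .
\]
\STATE Draw a Gaussian $Z_0\in\RR^{N\times m}$. Compute $Z_1=AZ_0$, $Z_2=A^TZ_1$, $Z_3=AZ_2,\dots,Z_d$.
\STATE With $\psi_d(x)=\sum_ia_ix^i$, form $H=\sum_{i=0}^da_iZ_i^TZ_i=Z_0^T\psi_d(A^TA)Z_0$.
\STATE Return the number of eigenvalues of $H$ that exceed $\lambda_{\min}(H)+\beta/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $A\in\mathcal A_j$ with $j\le\bar n$, Algorithm~\ref{alg1} returns $j$ with probability at least $1-\delta$. Its number of products is
\begin{equation}\label{cost}
md\le\Big(\bar n+1+\frac{\bar n}t\Big)\,
\frac{\frac12\log(N/\bar n)+2\log t+3\log(1/\delta)+C}{\log R}.
\end{equation}
\end{theorem}

\begin{proof}
Expand $Z_0$ in the right singular vectors of $A$. This gives $H=G_0^TG_0+G_1^T\Psi G_1$, where $G_0\in\RR^{j\times m}$ and $G_1\in\RR^{(N-j)\times m}$ are Gaussian and $\Psi$ is diagonal with $\|\Psi\|\le2R^{-d}$.

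Since $m\le2\bar n$, we have $m-j+1\ge m/(2t)$. By (F3) with $x=\delta/2$, with probability at least $1-\delta/2$ the $j$ nonzero eigenvalues of $G_0^TG_0$ are at least $\delta^2m/(4et)^2\ge2\beta$. By (F4) and Markov's inequality, with probability at least $1-\delta/2$,
\[
\|G_1^T\Psi G_1-(\tr\Psi)I\|\le C\delta^{-1}R^{-d}\sqrt{mN}<\beta/4,
\]
provided that $C_1$ is large enough. On both events, Weyl's inequality puts $m-j\ge1$ eigenvalues of $H$ at distance less than $\beta/4$ from $\tr\Psi$, and the other $j$ above $\tr\Psi+3\beta/4$. The output is therefore $j$. The bound \eqref{cost} follows from step~1.
\end{proof}

One run of LSQRNV removes the need for the input $\bar n$.

\begin{corollary}\label{cor:unknown}
Fix $\delta\in(0,1/2)$. There is an algorithm that receives no bound on the nullity and, for $A\in\mathcal A_j$ with $j\le N/8$, does the following with probability at least $1-2\delta$. It returns $j$ after $O((j+1)\kappa\log(N/(j+1)))$ products, and after $(\frac12+o(1))\,j\log(N/j)/\log R$ products if $j\to\infty$ and $N/j\to\infty$.
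\end{corollary}

\begin{proof}
Put $w=\sqrt{2\log(3/\delta)}$. Run LSQRNV from a Gaussian $y$ until $2R^{-k}\|y\|\le1$. With $\chi=\|\Pi_{\NN(A)}y\|$, we then have $\chi\le\|x_k\|\le\chi+1$. Gaussian concentration gives $\sqrt j-1-w\le\chi\le\sqrt j+w$ and $\|y\|\le\sqrt N+w$ with probability at least $1-\delta$. On this event the run takes $O(\kappa\log N)$ products, and $\bar n=\lceil(\|x_k\|+w+1)^2\rceil$ satisfies
\[
\max\{j,1\}\le\bar n\le(\sqrt j+2w+2)^2+1.
\]
Apply Algorithm~\ref{alg1} with this $\bar n$, or read all $N$ columns of $A$ if $\bar n>N/2$. The claims follow from \eqref{cost}, because $\log N=O((j+1)\log(N/(j+1)))$ in general and $\log N=o(j\log(N/j))$ when $j\to\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} also holds for the numerical nullity, with $j$ singular values at most $\epsilon$ in place of $j$ zeros, if $2d\kappa^2\epsilon^2\le1$. The roots of $\psi_d$ lie in $[\kappa^{-2},1]$, so $\psi_d\ge1-d\kappa^2\epsilon^2\ge1/2$ on $[0,\epsilon^2]$. The rank-$j$ term of $H$ then has nonzero eigenvalues at least $\beta$, which is all that the proof uses.
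\end{remark}

\section{Analysis of adaptive algorithms on a Gaussian model}\label{sec:3}

Fix $M=N+\mu$ with $\mu\ge1$. Under the law $\PP_j$, let $\NN$ be a uniformly random $j$-dimensional subspace of $\RR^N$, and let
\[
A=G(I-\Pi_{\NN})
\]
with an independent Gaussian $G\in\RR^{M\times N}$. Thus $A$ is Gaussian under $\PP_0$. Under $\PP_j$ its null space is $\NN$, and its nonzero singular values are those of an $M\times(N-j)$ Gaussian matrix. We write $\EE_j$ for the expectation and consider only $j\le n+1$. In this section an algorithm makes at most $q\le N/8$ products on every input.

\subsection{Reduction to elementary moves}

A \emph{state} is a pair of subspaces $\UU\subset\RR^M$ and $\VV\subset\RR^N$ such that $A^T$ is known on $\UU$, $A$ is known on $\VV$, and $A^T\UU\subset\VV$. Initially both are zero. There are two kinds of moves.
\begin{itemize}
\item A \emph{column move} with a unit vector $v\perp\VV$ reveals $Av$ and adds $v$ to $\VV$.
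\item A \emph{row move} with a unit vector $u\perp\UU$ reveals $A^Tu$ and adds $u$ to $\UU$. It then sets $g=(I-\Pi_\VV)A^Tu$ and $v=g/\|g\|$, reveals $Av$, and adds $v$ to $\VV$.
\end{itemize}
We shall always have $\dim\VV+j<N$, so that $g\ne0$ almost surely. The \emph{transcript} $\TT$ consists of everything revealed and all random choices made so far. A row move is \emph{random} if $u$ is drawn with fresh randomness, uniformly from the unit sphere of a subspace of $\UU^\perp$ that is determined by $\TT$ and has dimension at least $M-q$. It is \emph{directed} if $u$ is determined by $\TT$.

\begin{lemma}\label{lem:sim}
Every algorithm can be simulated by at most $q/2$ directed row moves together with at most $q$ moves that are column moves or random row moves. The simulation does not depend on $j$, and under each $\PP_j$ it preserves the joint law of $\NN$ and the output.
\end{lemma}

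\begin{proof}
Run the algorithm on $QA$, where $Q$ is an independent Haar orthogonal matrix. The pairs $(QA,\NN)$ and $(A,\NN)$ have the same law. We sample $Q$ only as needed. At any time its restriction to a subspace $\LL\supset\UU$ has been sampled, and, given $A$ and the past, $Q$ is uniform among the orthogonal extensions of that restriction.

To answer a query $QA\hat v$, obtain $A\hat v$ by at most one column move, add $A\hat v$ to $\LL$, and sample $Q$ on the new direction.

To answer a query $A^TQ^T\hat u$, write $\hat u=\hat u_1+\hat u_2$ with $\hat u_1\in Q\LL$ and $\hat u_2\perp Q\LL$. If $\hat u_2\neq0$, then $Q^T\hat u_2/\|\hat u_2\|$ is uniform on the unit sphere of $\LL^\perp$. Make a random row move with this vector and add it to $\LL$. Next, if the known vector $Q^T\hat u_1\in\LL$ is not in $\UU$, make a directed row move with its normalized component orthogonal to $\UU$. The answer is now known, and $\UU\subset\LL$ still holds.

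Each product raises $\dim\LL$ by at most one and causes at most one column move or random row move. The difference $\dim\LL-\dim\UU$ increases only at products with $A$, by at most one each time, and it drops by one at every directed move. The directed moves therefore number at most the products with $A$. They also number at most the products with $A^T$, and hence at most $q/2$.
\end{proof}

\subsection{The null space given the transcript}

For a state, put $p=\dim\UU$, $k=\dim\VV$ and $s=k-p$. Let $U$ and $F\in\RR^{N\times s}$ be orthonormal bases of $\UU$ and of $\VV\cap(A^T\UU)^\perp$. Define the known quantities
\[
\Delta=\det(U^TAA^TU),\qquad S=F^TA^TAF .
\]
Under $\PP_0$, almost surely $\Delta>0$ and $S$ is positive definite. The null space lies in $\ZZ=(A^T\UU)^\perp=\spans\{F\}\oplus\VV^\perp$. If $\NN\cap\VV=\{0\}$, we can therefore write
\begin{equation}\label{graph}
\NN=\spans\{\widetilde X+FY\},\qquad T=Y^TY,
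\end{equation}
where $\widetilde X$ has $j$ orthonormal columns in $\VV^\perp$ and $Y\in\RR^{s\times j}$. The pair $(\widetilde X,Y)$ is unique up to a common right orthogonal factor, which we choose uniformly at random. The eigenvalues of $T$ are the squared cotangents of the angles that $\NN$ makes with $\VV$. With $\gamma_i=\Gamma((N-i)/2)$, set
\[
f_j(Y)=\det(I+Y^TY)^{\mu/2}\,e^{-\tr(Y^TSY)/2},\qquad
c_j=2^{jp/2}\pi^{-js/2}\prod_{i=0}^{j-1}\frac{\gamma_i}{\gamma_{k+i}} .
\]
Empty determinants, and integrals over spaces of dimension zero, have their usual meaning.

\begin{lemma}\label{lem:post}
After any sequence of moves with $k+j<N$, the law of $\TT$ under $\PP_j$ has density
\begin{equation}\label{lik}
L_j=c_j\Delta^{-j/2}\int_{\RR^{s\times j}}f_j(Y)\,dY
\end{equation}
with respect to its law under $\PP_0$. Given $\TT$, the matrices $\widetilde X$ and $Y$ are independent, $\widetilde X$ is a uniform frame in $\VV^\perp$, and $Y$ has density proportional to $f_j$.
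\end{lemma}

\begin{proof}
We treat the two halves of a row move as separate steps. Let $U_\perp$, $V_\perp$ and $X$ be orthonormal bases of $\UU^\perp$, $\VV^\perp$ and $\NN$. Each step is a linear measurement chosen from the past. Hence, given $\TT$, the block $U_\perp^TAV_\perp$ is Gaussian under $\PP_0$. Under $\PP_j$, given $\TT$ and $\NN$, it is Gaussian conditioned on $U_\perp^TAX=0$.

For $\NN\cap\VV=\{0\}$, let $\varphi(\NN)$ be the density at zero of $U_\perp^TAX$ under $\PP_0$ given $\TT$. Let $m_\ZZ$ be the uniform law on the $j$-dimensional subspaces of $\ZZ$, and put $b_i=\pi^{-j/2}\gamma_i/\gamma_{i+j}$. We claim that the joint law of $(\TT,\NN)$ under $\PP_j$ is
\begin{equation}\label{joint}
(2\pi)^{jM/2}\,b_0\cdots b_{p-1}\,\Delta^{-j/2}\,\varphi(\NN)\,m_\ZZ(d\NN)\,\PP_0(d\TT).
\end{equation}
This holds initially, and independent random choices preserve it. Primes will denote quantities after a step.

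When $Av$ is revealed, Bayes' rule shows that its conditional law under $\PP_j$ has density $\varphi'(\NN)/\varphi(\NN)$ with respect to its conditional law under $\PP_0$. So \eqref{joint} is preserved.

Suppose that $a=A^Tu$ is revealed. Let $\varrho$ be its conditional law under $\PP_0$, let $\varphi_u(\NN)$ be the density of $X^Ta$ at zero, and let $\varrho_\NN$ be $\varrho$ conditioned on $X^Ta=0$. The hidden rows are independent, so $\varphi=\varphi_u\varphi'$, and $\varrho_\NN$ is the conditional law of $a$ under $\PP_j$. Moreover,
\begin{equation}\label{swap}
\varphi_u(\NN)\,\varrho_\NN(da)\,m_\ZZ(d\NN)
=b_p\,\|\Pi_\ZZ a\|^{-j}\,m_{\ZZ\cap a^\perp}(d\NN)\,\varrho(da).
\end{equation}
Indeed, both measures are carried by the open set where $\NN\cap\VV=\{0\}$ and $\Pi_\ZZ a\ne0$. Integrate a continuous function with compact support in that set against
\[
(2\pi h^2)^{-j/2}e^{-\|X^Ta\|^2/(2h^2)}\,\varrho(da)\,m_\ZZ(d\NN)
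\]
and let $h\to0$. Integrating over $a$ first gives the left side of \eqref{swap}. Integrating first over a uniform frame $X$ in $\ZZ$ gives the right side, because $X^Ta/\|\Pi_\ZZ a\|$ is distributed as $j$ coordinates of a uniform unit vector in $\RR^{N-p}$ and so has density $b_p$ at zero. Since $\ZZ'=\ZZ\cap a^\perp$ and $\Delta'=\Delta\|\Pi_\ZZ a\|^2$, the claim \eqref{joint} follows.

At the end of a move we have $U^TAF=0$ and may take $X=(\widetilde X+FY)(I+T)^{-1/2}$. As $U_\perp^TA\widetilde X$ is Gaussian under $\PP_0$,
\[
\varphi(\NN)=(2\pi)^{-j(M-p)/2}\det(I+T)^{(M-p)/2}e^{-\tr(Y^TSY)/2}.
\]
Under $m_\ZZ$, the space $\NN$ is the range of a Gaussian matrix with blocks $G_1\in\RR^{s\times j}$ and $G_2\in\RR^{(N-k)\times j}$. So $\widetilde X$ is uniform and independent of $Y=G_1(G_2^TG_2)^{-1/2}$. Integration against the Wishart density of $G_2^TG_2$ shows that $Y$ has density
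\[
\pi^{-js/2}\prod_{i=0}^{j-1}\frac{\gamma_{p+i}}{\gamma_{k+i}}\cdot\det(I+T)^{-(N-p)/2}.
\]
Insert these two formulas into \eqref{joint} and use $\prod_{i<p}\gamma_i/\gamma_{i+j}=\prod_{i<j}\gamma_i/\gamma_{i+p}$. This gives both assertions. If the number of moves is chosen adaptively, apply the result on each event that fixes this number.
\end{proof}

\subsection{The rate of progress}

We now work under $\PP_n$. For a parameter $0<\tau\le1$, we measure progress by
\[
\Phi=\det(I+T/\tau),
\]
which equals $1$ initially. Put $\nu=n/\tau$, $K=(\tau I+T)^{-1}$ and
\[
\Theta=(I+T)K=I+(1-\tau)K,\qquad\mbox{so that}\qquad\tr\Theta\le\nu .
\]
Choose $F$ so that $S=\diag\{\varsigma_1,\dots,\varsigma_s\}$, and let $y_1^T,\dots,y_s^T$ be the rows of $Y$. Since $T=\sum_iy_iy_i^T$, the numbers $\ell_i=y_i^TKy_i$ satisfy
\begin{equation}\label{lev}
0\le\ell_i\le1,\qquad\sum_i\ell_i\le n .
\end{equation}

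\begin{lemma}\label{lem:stein}
For $i=1,\dots,s$,
\[
\EE_n\big[\Phi\,\varsigma_i\,y_i^T\Theta y_i\mid\TT\big]\le\EE_n\big[\Phi\,(\nu+(\mu+2)\ell_i)\mid\TT\big].
\]
\end{lemma}

\begin{proof}
Fix the other rows and differentiate with respect to $y=y_i$:
\begin{gather*}
\nabla\log f_n=\mu(I+T)^{-1}y-\varsigma_iy,\qquad\nabla\log\Phi=2Ky,\\
\operatorname{div}(\Theta y)=\tr\Theta-(1-\tau)\big(\ell_i\tr K+y^TK^2y\big).
\end{gather*}
The field $f_n\Phi\,\Theta y$ has Gaussian decay, so its divergence integrates to zero. Using $(I+T)^{-1}\Theta=K$ and $K\Theta=K+(1-\tau)K^2$, we obtain
\[
\EE_n\big[\Phi\,\varsigma_iy^T\Theta y\mid\TT\big]
=\EE_n\big[\Phi\big(\tr\Theta+(\mu+2)\ell_i+(1-\tau)(y^TK^2y-\ell_i\tr K)\big)\mid\TT\big].
\]
The last term is nonpositive because $K^2\preceq(\tr K)K$.
\end{proof}

\begin{theorem}\label{thm:growth}
Put $D=N-2n-2-3q/2$, so that $D\ge N/2$. After the simulation of Lemma~\ref{lem:sim}, followed by at most $h\le n$ further column moves,
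\begin{equation}\label{growth}
\EE_n\Phi\le\Big(1+\frac{\mu+2}D\Big)^{q/2}\Big(1+\frac{2\nu}D\Big)^{3q/2+h}.
\end{equation}
\end{theorem}

\begin{proof}
Consider a move that adds $v$ to $\VV$, and put $x=\widetilde X^Tv$. The components of the basis \eqref{graph} in the new space $\VV'$ and in its orthogonal complement have Gram matrices $T+xx^T$ and $I-xx^T$. Hence
\[
\Phi'=\frac{\det\big(I-xx^T+(T+xx^T)/\tau\big)}{\det(I-xx^T)}
=\Phi\,\Big(1+\frac{x^T\Theta x}{1-\|x\|^2}\Big).
\]
For every move we shall write $x/\sqrt{1-\|x\|^2}=\xi/\chi$. Here, given $\TT$, the variable $\chi^2$ is chi-square with $N-k-n$ degrees of freedom and is independent of $(\xi,Y)$. Since $k\le3q/2+n$, we have $\EE\chi^{-2}\le1/D$, and therefore
\begin{equation}\label{step}
\EE_n[\Phi'\mid\TT]\le\EE_n[\Phi\mid\TT]+D^{-1}\EE_n[\Phi\,\xi^T\Theta\xi\mid\TT].
\end{equation}

In a column move, $\widetilde X$ is uniform and independent of $Y$. So $\xi$ can be taken Gaussian and independent of $Y$, and the last expectation in \eqref{step} is at most $\nu\,\EE_n[\Phi\mid\TT]$.

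In a row move, $u^TA(\widetilde X+FY)=0$ gives $\widetilde X^Tg=-Y^T(AF)^Tu=:\xi$. Given $\TT$, $u$ and $\NN$, the remaining component of $g$ is Gaussian in a space of dimension $N-k-n$, and we let $\chi$ be its norm. The columns of $AF$ are orthogonal with norms $\sqrt{\varsigma_i}$. If $u_i$ are the coordinates of $u$ along these columns, then $\xi=-\sum_i\sqrt{\varsigma_i}\,u_iy_i$ and $\sum_iu_i^2\le1$. Changing the sign of one $y_i$ leaves $f_n$ and $T$ unchanged, so the cross terms have mean zero. Lemma~\ref{lem:stein} now gives
\[
\EE_n[\Phi\,\xi^T\Theta\xi\mid\TT,u]\le\EE_n\Big[\Phi\Big(\nu+(\mu+2)\sum_iu_i^2\ell_i\Big)\Bigm|\TT,u\Big].
\]
For a directed move, \eqref{lev} bounds the inner bracket by $\nu+\mu+2$. For a random move, $u$ is independent of $Y$ given $\TT$, and $\EE[u_i^2\mid\TT]\le1/(M-q)\le1/(\mu+2)$. By \eqref{lev}, the average of the inner bracket over $u$ is then at most $\nu+n\le2\nu$.

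Thus every move multiplies the conditional mean of $\Phi$ by at most $1+2\nu/D$, and a directed move by at most a further $1+(\mu+2)/D$. The type of each move is determined by the preceding transcript. So $\EE_n[\Phi\mid\TT]$, divided by the factors incurred so far, is a supermartingale. The counts in Lemma~\ref{lem:sim} give \eqref{growth}.
\end{proof}

When $M\approx R^2N$ and $\nu\ll\mu$, the right side of \eqref{growth} is about $R^q$. All $n$ null directions share this single factor, whatever blocking or deflation the algorithm uses.

\section{The lower bound for the nullity}\label{sec:4}

\subsection{Comparison of consecutive nullities}

We compare $L_n$ with $L_{n-1}$ by a truncated second moment argument, regarding the last column of $Y$ as the extra null vector. The matrix $T$ may have many large eigenvalues, and discarding that event would lose the factor $n$. Instead we use the right orthogonal invariance of $f_n$ to steer the last column away from the directions that the algorithm has found.

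Assume $\mu\ge n$, fix $0<\eta<1/2$, and put
\[
\zeta=\frac\eta4\sqrt{\frac n\mu}.
\]
For a positive semidefinite operator $T$ on an $n$-dimensional Euclidean space and a unit vector $\theta$, define
\[
\omega(T,\theta)=(\det\Lambda)^{1/2}\,(\theta^T\Lambda\theta)^{-n/2}\,\mathbf 1\{\theta^T\Lambda\theta\le1/\eta\},
\qquad\Lambda=I+T/\zeta .
\]
Without the indicator, this is the angular central Gaussian density \cite{tyler}. That is, it is the density with respect to the uniform law of
\begin{equation}\label{acg}
\theta=\frac{\Lambda^{-1/2}z}{\|\Lambda^{-1/2}z\|}=(\theta^T\Lambda\theta)^{1/2}\Lambda^{-1/2}z,
\end{equation}
where $z$ is a uniform unit vector. Note that $\theta^T\Lambda\theta=1/(z^T\Lambda^{-1}z)$.

\begin{lemma}\label{lem:weight}
Let $T$ be positive semidefinite of order $n+1$, and let $(\theta_1,\theta_2)$ be a uniform orthonormal pair in $\RR^{n+1}$. Let $T_1$ and $T_2$ be the compressions of $T$ to $\theta_2^\perp$ and $\theta_1^\perp$, respectively. Put $J_{il}=\theta_i^T(I+T)^{-1}\theta_l$ and $\rho=J_{12}/\sqrt{J_{11}J_{22}}$. Then
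\[
\EE\big[\omega(T_1,\theta_1)\,\omega(T_2,\theta_2)\,(1-\rho^2)^{-\mu/2}\big]\le\sqrt{2/\eta}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=I+T/\zeta$ and $B=T(I+T)^{-1}\preceq\zeta\Lambda$. Only pairs with $\theta_i^T\Lambda\theta_i\le1/\eta$ for $i=1,2$ contribute. For them $J_{ii}=1-\theta_i^TB\theta_i\ge1-\zeta/\eta\ge3/4$, and $J_{12}=-\theta_1^TB\theta_2$.

Fix such a $\theta_1$, and let $\Lambda_2$ be the compression of $\Lambda$ to $\theta_1^\perp$. The weight $\omega(T_2,\theta_2)$ turns the uniform law of $\theta_2$ into the law \eqref{acg} for $\Lambda_2$, restricted by the indicator. By the Cauchy--Schwarz inequality for $B$, every unit $z\perp\theta_1$ satisfies
\[
|\theta_1^TB\Lambda_2^{-1/2}z|\le(\zeta/\eta)^{1/2}\zeta^{1/2}.
\]
Hence $|J_{12}|\le(\zeta/\eta)|b^Tz|$ for a unit vector $b\perp\theta_1$ that does not depend on $z$. It follows that $|\rho|\le\frac13\sqrt{n/\mu}\,|b^Tz|\le\frac13$, and so
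\[
(1-\rho^2)^{-\mu/2}\le e^{\mu\rho^2}\le e^{n(b^Tz)^2/4}.
\]
The even moments of $\sqrt n\,b^Tz$ are at most those of a standard normal variable. The last expression therefore has mean at most $\sqrt2$.

Finally, $\Lambda\succeq I$ implies that a compression of $\Lambda$ has determinant at most $\det\Lambda$. Thus, for every $\theta_2$,
\[
\omega(T_1,\theta_1)\le\eta^{-1/2}(\det\Lambda)^{1/2}(\theta_1^T\Lambda\theta_1)^{-(n+1)/2}.
\]
The right side has mean $\eta^{-1/2}$ over $\theta_1$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose that at the end of the simulation of Lemma~\ref{lem:sim},
\begin{equation}\label{slow}
\log\EE_n\Phi\le(1-2\eta)\,n\log(1+\zeta/\tau).
\end{equation}
Then every event $\mathcal E$ determined by $\TT$ satisfies $\max\{\PP_{n-1}(\mathcal E),\PP_n(\mathcal E^c)\}\ge\eta^3/8$.
\end{lemma}

\begin{proof}
With $e_n$ the last coordinate vector, define
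\[
L^*=c_n\Delta^{-n/2}\int f_n(Y)\,\omega(Y^TY,e_n)\,dY .
\]
Since $f_n(YO)=f_n(Y)$ for orthogonal $O$, the weight may be replaced by its average $\bar\omega(T)$ over $\theta$. By \eqref{acg}, $\bar\omega(T)$ is the probability that $z^T\Lambda^{-1}z\ge\eta$. In particular, $0\le L^*\le L_n$. The variable $z^T\Lambda^{-1}z$ lies in $[0,1]$ and has mean $\tr(\Lambda^{-1})/n$. If $t_i$ are the eigenvalues of $T$, this gives
\[
\bar\omega(T)\ge1-\eta-\frac1n\sum_{i=1}^n\frac{t_i}{\zeta+t_i}\ge1-\eta-\frac{\log\Phi}{n\log(1+\zeta/\tau)}.
\]
The second step uses $\min\{1,t/\zeta\}\le\log(1+t/\tau)/\log(1+\zeta/\tau)$, which follows from concavity. By Lemma~\ref{lem:post}, Jensen's inequality and \eqref{slow},
\begin{equation}\label{mass}
\EE_0L^*=\EE_n\bar\omega(T)\ge\eta .
\end{equation}

Next, separate the last column of $Y$ from the first $n-1$ columns $Y_0$, and apply the Cauchy--Schwarz inequality in $Y_0$:
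\[
\Big(\int f_n\,\omega\Big)^2\le\int f_{n-1}\cdot
\int\frac{f_n([Y_0,w_1])\,f_n([Y_0,w_2])}{f_{n-1}(Y_0)}\,\omega_1\omega_2\,dY_0\,dw_1\,dw_2 .
\]
Here $\omega_i$ is the weight of $[Y_0,w_i]$. Let $T$ now be the Gram matrix of $[Y_0,w_1,w_2]$, and use the notation of Lemma~\ref{lem:weight} with $\theta_1=e_n$ and $\theta_2=e_{n+1}$. Then $\omega_i=\omega(T_i,\theta_i)$. By Jacobi's formula for complementary minors, the quotient in the integrand equals
\[
f_{n+1}([Y_0,w_1,w_2])\Big(\frac{J_{11}J_{22}}{J_{11}J_{22}-J_{12}^2}\Big)^{\mu/2}
=f_{n+1}([Y_0,w_1,w_2])\,(1-\rho^2)^{-\mu/2}.
\]
The invariance of $f_{n+1}$ lets us replace $(e_n,e_{n+1})$ by a uniform orthonormal pair. By Lemma~\ref{lem:weight}, the second integral is therefore at most $\sqrt{2/\eta}\int f_{n+1}$.

It remains to compare the constants in \eqref{lik}. A chi variable $\chi_a$ with $a$ degrees of freedom has mean $\sqrt2\,\Gamma(\frac{a+1}2)/\Gamma(\frac a2)\in[\sqrt{a-1},\sqrt a\,]$. Since $k\le3N/16$,
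\[
\frac{c_n^2}{c_{n-1}c_{n+1}}=\frac{\EE\chi_{N-n}}{\EE\chi_{N-n-k}}\le\sqrt{\frac{N-n}{N-n-k-1}}\le\sqrt2 .
\]
The powers of $\Delta$ cancel, and we arrive at
\begin{equation}\label{three}
(L^*)^2\le2\eta^{-1/2}L_{n-1}L_{n+1}.
\end{equation}
Now combine \eqref{mass}, \eqref{three} and $\EE_0L_{n+1}=1$ with the Cauchy--Schwarz inequality:
\[
\eta\le\EE_0[L_n\mathbf 1_{\mathcal E^c}]+\EE_0[L^*\mathbf 1_{\mathcal E}]
\le\PP_n(\mathcal E^c)+\big(2\eta^{-1/2}\PP_{n-1}(\mathcal E)\big)^{1/2}.
\]
If both probabilities were below $\eta^3/8$, the right side would be below $\eta^3/8+\eta^{5/4}/2<\eta$.
\end{proof}

\subsection{The complexity of the nullity}

We first choose $M$ so that the model has the required conditioning.

\begin{lemma}\label{lem:cond}
In each of the following cases there is a scalar $\alpha$, independent of $j\le n$, such that $\alpha A\in\mathcal A_j$ with the stated probability under $\PP_j$.
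\begin{itemize}
\item[(a)] If $M\ge R^2(\sqrt N+w)^2$ with $w>0$, the probability is at least $1-2e^{-w^2/2}$.
\item[(b)] If $\kappa\le N$ and $\mu=\lceil1250N/\kappa\rceil$, the probability is at least $1-10^{-4}$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypothesis of (a) is equivalent to $\sqrt M+\sqrt N+w\le\kappa(\sqrt M-\sqrt N-w)$, so (a) follows from (F2). In (b), if $\kappa<34$, then $M\ge36N$ and (a) applies with $w=5$. If $\kappa\ge34$, then (F2) and (F3) place the nonzero singular values in $[\mu/(2e\sqrt M),\,3\sqrt M]$, except with probability $e^{-M/2}+2^{-\mu}$. The ratio of these endpoints is $6eM/\mu\le17(1+\kappa/1250)\le\kappa$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\kappa\ge2$, $N\ge32$ and $1\le n\le N/8$.
\begin{itemize}
\item[(i)] With absolute constants $c,C>0$,
\begin{equation}\label{main1}
c\min\Big\{N,\ n\kappa\log\Big(2+\frac N{n\kappa}\Big)\Big\}\le\qn(1/3)\le\min\Big\{N,\ Cn\kappa\log\frac Nn\Big\}.
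\end{equation}
\item[(ii)] Fix $0<\eta<1/2$ and $0<\delta\le\eta^3/16$. If $N$, $n$ and $\kappa$ vary so that $\log\kappa=o(\log(N/n))$, then
\begin{equation}\label{main2}
(1-2\eta-o(1))\,\frac n2\cdot\frac{\log(N/n)}{\log R}\le\qn(\delta)\le(1+o(1))\,\frac{n+1}2\cdot\frac{\log(N/n)}{\log R}.
\end{equation}
\end{itemize}
The lower bounds hold already for distinguishing $\mathcal A_{n-1}$ from $\mathcal A_n$, on matrices with $O(N)$ rows.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $\bar n=n$, and from the fact that $N$ products reveal $A$. For the lower bounds, we run the algorithm on $\alpha A$ and let $\mathcal E$ be the event that it answers $n$.

(i) The classes $\mathcal A_j$ grow with $\kappa$, and at $\kappa=N/n$ the claimed bound is already $cN$. So we may assume $\kappa\le N/n$. Take $\mu=\lceil1250N/\kappa\rceil$, $\tau=n/\mu$ and $\eta=1/4$. A majority vote over a constant number of runs gives an algorithm with $q\le C\qn(1/3)$ products and failure probability at most $10^{-3}$. By Lemma~\ref{lem:cond}(b), both $\PP_{n-1}(\mathcal E)$ and $\PP_n(\mathcal E^c)$ are then below $1/512=\eta^3/8$.

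If $q>N/8$, we are done. Otherwise Lemma~\ref{lem:test} shows that \eqref{slow} fails. Theorem~\ref{thm:growth} with $\nu=\mu$ and $h=0$ gives $\log\EE_n\Phi\le8q\mu/N$, so
\[
\frac{8q\mu}N>\frac n2\log\Big(1+\frac1{16}\sqrt{\frac\mu n}\Big)
\ge\frac n2\log\Big(1+2\sqrt{\frac N{n\kappa}}\Big)\ge\frac n4\log\Big(2+\frac N{n\kappa}\Big).
\]
Since $\mu\le1251N/\kappa$, this proves (i).

(ii) Put $\lambda=\log(N/n)$, which tends to infinity because $\kappa\ge2$. Fix $w$ with $2e^{-w^2/2}\le\eta^3/32$, and take
\begin{equation}\label{param}
M=\lceil R^2(\sqrt N+w)^2\rceil,\qquad\tau=n\lambda/\mu .
\end{equation}
As $\kappa=N^{o(1)}$, we have $\mu=(1+o(1))(R^2-1)N$, and hence $\log(\mu/n)=(1+o(1))\lambda$. In particular, $\mu\ge n$ and $\tau\le1$ eventually, and
\begin{equation}\label{logs}
\log(1/\tau)=(1+o(1))\lambda,\qquad
\log(1+\zeta/\tau)=\log\Big(1+\frac\eta{4\lambda}\sqrt{\frac\mu n}\Big)=\Big(\frac12+o(1)\Big)\lambda .
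\end{equation}
Whenever $q=o(N)$, we have $D=(1-o(1))N$. Then $\log(1+(\mu+2)/D)=(2+o(1))\log R$, while $2\nu/D=O(1/(\kappa\lambda))=o(\log R)$. So Theorem~\ref{thm:growth} gives, for all $h\le n$,
\begin{equation}\label{rate}
\log\EE_n\Phi\le(1+o(1))\,q\log R+o(n).
\end{equation}
Take $q=\qn(\delta)$, which is $O(n\kappa\lambda)=o(N)$ by the upper bound. By Lemma~\ref{lem:cond}(a), both error probabilities are at most $3\eta^3/32<\eta^3/8$. Hence \eqref{slow} fails, and \eqref{logs} and \eqref{rate} give the lower bound in \eqref{main2}.
\end{proof}

The two sides of \eqref{main1} agree up to an absolute constant if $N\le n\kappa$, where both are of order $N$. They also agree if $N\ge n\kappa^2$, since then $N/(n\kappa)\ge\sqrt{N/n}$. The case $n=1$ is the test for rank deficiency considered in \cite{huang}, whose complexity is thus of order $\kappa\log N$ for $N\ge\kappa^2$. The two sides of \eqref{main2} agree when $n\to\infty$ and then $\eta\to0$.

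\begin{remark}
Consider a symmetric positive semidefinite $W$ of order $N$ with nonzero eigenvalues in $[\kappa^{-2},1]$, accessed through products $Wv$. A product with $A^TA$ costs two products in our model, and the matrix $H$ in Algorithm~\ref{alg1} needs only $m\lceil d/2\rceil$ products with $W$. So \eqref{main1} holds for the nullity of $W$, and \eqref{main2} holds with both bounds halved.
\end{remark}

\section{Comparison with the cost of a basis}\label{sec:5}

Let $\qb(\varepsilon)$ be the least number of products with which an algorithm that knows $n$ can return, for every $A\in\mathcal A_n$ and with probability at least $2/3$, an $n$-dimensional subspace $\mathcal X$ such that
\begin{equation}\label{acc}
\|\sin\angle(\NN(A),\mathcal X)\|_F\le\sqrt n\,\varepsilon .
\end{equation}
The accuracy of LSQRNS is measured in the same way in \cite{huang}.

\begin{theorem}\label{thm:basis}
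If $\log\kappa=o(\log(N/n))$, $\varepsilon\to0$ and $n\kappa\log(1/\varepsilon)=o(N)$, then
\[
\qb(\varepsilon)=(1+o(1))\,\frac{n\log(N/(n\varepsilon^2))}{\log R}.
\]
\end{theorem}

\begin{proof}
Put $\lambda=\log(N/n)$. For the upper bound, let $m=n+\lfloor n/\lambda\rfloor$ and run $k$ steps of LSQRNV from each column of a Gaussian $Z\in\RR^{N\times m}$. With $X$ an orthonormal basis of $\NN(A)$, the results form a matrix $XX^TZ+E$, where $\|E\|_F\le2R^{-k}\|Z\|_F$ by (F1). Let $\mathcal X$ be its dominant $n$-dimensional left singular subspace. The optimality of the truncated SVD gives $\|(I-\Pi_{\mathcal X})XX^TZ\|_F\le2\|E\|_F$. By (F3) and Markov's inequality, with probability at least $2/3$ we have both $\sigma_{\min}(X^TZ)\ge\sqrt n/(24\lambda)$ and $\|Z\|_F^2\le12nN$. In that case
\[
\|\sin\angle(\NN(A),\mathcal X)\|_F\le\frac{2\|E\|_F}{\sigma_{\min}(X^TZ)}\le333\,\lambda R^{-k}\sqrt N .
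\]
So $k=\lceil\log(333\lambda\sqrt{N/n}/\varepsilon)/\log R\rceil$ suffices, and the cost $2mk$ has the stated size.

For the lower bound, take $q=\qb(\varepsilon)$, which is $o(N)$ by the upper bound, and use \eqref{param} with $w=3$. By Lemma~\ref{lem:cond}(a), the output satisfies \eqref{acc} with probability at least $1/2$ under $\PP_n$. After the simulation, make at most $n$ column moves so that $\mathcal X\subset\VV$. Let $s_i=1/(1+t_i)$ be the squared sines of the angles that $\NN$ makes with $\VV$. If \eqref{acc} holds, then $\sum_is_i\le n\varepsilon^2$, and the inequality of arithmetic and geometric means gives
\[
\Phi=\prod_{i=1}^n\frac{s_i+(1-s_i)/\tau}{s_i}\ge\prod_{i=1}^n\frac{\tau^{-(1-s_i)}}{s_i}\ge\tau^{-n(1-\varepsilon^2)}\varepsilon^{-2n}.
\]
By \eqref{logs}, it follows that $\log\EE_n\Phi\ge(1-o(1))\,n\log(N/(n\varepsilon^2))$. Comparison with \eqref{rate} finishes the proof.
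\end{proof}

Suppose that $n\to\infty$ and $\varepsilon\to0$, and that $\log\kappa$ and $\log(1/\varepsilon)$ are both $o(\log(N/n))$. For fixed $\delta\le\eta^3/16$, Theorems~\ref{thm:main} and~\ref{thm:basis} give
\[
\frac12-\eta-o(1)\le\frac{\qn(\delta)}{\qb(\varepsilon)}\le\frac12+o(1).
\]
In this regime, a method that obtains the nullity from an accurate basis, as LSQRNS and the small-block Lanczos method do, needs asymptotically at least twice the optimal number of products in the worst case.

\section{Conclusions}\label{sec:6}

For nullity at most $n\le N/8$ and $N\ge n\kappa^2$, determining the nullity takes on the order of $n\kappa\log(N/n)$ products, and for $N\le n\kappa$ it takes on the order of $N$. When $n\to\infty$, $\log\kappa=o(\log(N/n))$ and the failure probability is small, Gram counting is optimal including the leading constant, and it costs half as much as a basis of modest accuracy.

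Three questions remain open. First, the bounds in \eqref{main1} differ by an unbounded factor, at most of order $\log\kappa$, when $N/(n\kappa)$ tends to infinity but is $\kappa^{o(1)}$. Second, for bounded $n$ the leading constants in \eqref{main2} differ by the factor $(n+1)/n$. Third, our analysis is for exact arithmetic, and we report no numerical experiments. The monomial basis in Algorithm~\ref{alg1} serves only to count products, and a stable implementation would need its own rounding error analysis.

\end{document}
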